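# Identification of Linear Latent Variable Model with Arbitrary Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal directions among latent variables are commonly identified from non-Gaussian noise. A latent construct, however, has no natural scale, and a monotone recoding can create or remove non-Gaussianity. We ask which directions of a linear structural model remain identifiable when each latent variable is known only up to an increasing transformation. We give a necessary and sufficient condition, valid for every acyclic graph and for all noises, Gaussian or not, that have a smooth positive density on an interval. An identifiable direction is lost iff the edge lies on a *reversible path*. Such a path starts at a root, touches the rest of the graph in at most one vertex, and has gamma- or beta-type distributions from an explicit list. In particular, nothing is lost on any cycle of the skeleton, or on any edge that points into a variable with Gaussian noise. If every variable has two neighbors, the ranks alone determine every scale up to an affine map.

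## Introduction

Psychologists and social scientists often seek causal relations among constructs that are measured only through questionnaires. For the linear latent variable model, Chen et al. (2022) describe two ways in which non-Gaussianity orients an edge. One of the two variables may have non-Gaussian noise, or a non-Gaussian component may reach them from an ancestor, which they call *transitivity*.

Both ways presuppose that the questionnaire measures each construct on the very scale on which the causal mechanism is linear. This matters. Let $L_1$ and $\varepsilon$ be independent standard exponential variables, and let $L_2=L_1+\varepsilon$. Then $L_1/L_2$ is independent of $L_2$, so
$$\log L_1=\log L_2+\log(L_1/L_2)$$
is also a linear non-Gaussian model. An analyst who measures $L$ identifies $L_1\to L_2$, and an analyst who measures $\log L$ identifies the opposite.

In this paper, we determine exactly when this can happen. Our contributions are as follows. 1) We list all pairs that a recoding can reverse, allowing bounded and one-sided noise. 2) We characterize, for arbitrary graphs, all models that agree up to recoding, and hence the identifiable edges. 3) We give an exact graphical criterion for the edges at risk. The outcome is perhaps unexpected: directions obtained by transitivity between variables with Gaussian noise always survive, while directions obtained from a variable's own non-Gaussian noise may not.

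## Related Works

Earlier work falls into three groups. The first fixes the scales. It includes LiNGAM (Shimizu et al. 2006) and its extensions to mixed Gaussian and non-Gaussian noise (Hoyer et al. 2008; Chen et al. 2022; Cai, Gao, and Hara 2024).

The second group allows unknown transformations. Gaussian copula methods (Harris and Drton 2013; Cui et al. 2018) stop at the Markov equivalence class. The closest work concerns the post-nonlinear model, which contains ours. For two variables and noise with full support, Zhang and Hyvärinen (2009) confine non-identifiability to a short list of situations, in which the noises of our Types 4 and 5 appear. We borrow their device of differentiating the log-density. Peters et al. (2014) identify a whole graph when every edge passes a conditional bivariate test. That condition is sufficient only, and does not say what happens when an edge fails it.

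The third group studies maps that preserve independence. The example above belongs to the beta–gamma algebra (Lukacs 1955). Our Types 2 and 3 essentially correspond to the Matsumoto–Yor type properties classified by Koudou and Vallois (2012). Types 4 and 5 are laws with beta-type and gamma conditionals (Arnold, Castillo, and Sarabia 1999). We do not claim these families as new. Our main results are the theorems for general graphs, which need a complete list of pairs.

## Problem Definition

Call a distribution *regular* if it has a density that is positive and $C^\infty$ on an open interval and zero elsewhere. Gaussian, uniform, exponential and Student distributions are regular. No moments are required.

**Definition 1 (Model).** A model $M$ consists of a directed acyclic graph (DAG) $G$ and variables $L_1,\dots,L_n$ satisfying:

- **A1. [Linearity]** $L_i=\sum_{j\in Pa(i)}b_{ij}L_j+\varepsilon_i$, with $b_{ij}\ne0$ and independent noises.
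- **A2. [Faithfulness]** The conditional independences of $L$ are exactly the d-separations of $G$.
- **A3. [Regularity]** Each $\varepsilon_i$ is regular.

The questionnaire measures $T_i=q_i(L_i)$, where $q_i$ is unknown and strictly increasing. We take the measurement step as solved, so the law of $T$ is known up to shifts. For instance, two pure indicators $T_i+e_{i1}$ and $T_i+e_{i2}$ with independent errors suffice if the characteristic functions of $T_i,e_{i1},e_{i2}$ have no zeros (Kotlarski 1967). Since $q_i$ is arbitrary, the information about $M$ is exactly the copula of $L$.

**Definition 2.** An edge of $M$ is *value-identifiable* if it has the same direction in every model with the same law. It is *rank-identifiable* if it has the same direction in every model with the same copula.

Value-identifiability is the subject of Hoyer et al. (2008) and Chen et al. (2022). Our goal is to characterize rank-identifiability.

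## Identification of Structural Model

In this section, we treat first a single edge, then an edge with further neighbors, and finally the whole graph. The proofs are in the Supplementary Material.

Let $M$ and $\tilde M$ have the same copula, and mark all objects of $\tilde M$ with a tilde. Matching quantiles, we may write $\tilde L_i=h_i(L_i)$, where $h_i$ is an increasing homeomorphism between open intervals. By A2, $G$ and $\tilde G$ have the same skeleton and v-structures (Verma and Pearl 1990).

**Lemma 1.** *Each $h_i$ is smooth, with positive derivative.*

**Lemma 2.** *If $Pa(i)=\widetilde{Pa}(i)\neq\emptyset$, then $h_i$ and all $h_j$ with $j\in Pa(i)$ are affine.*

Thus a mechanism that keeps its parents fixes the scale of its whole family. We next consider a reversed edge.

**Definition 3 (Reversible pair).** Let $X$ have a density $p$ that is positive almost everywhere on an open interval $I$ and zero elsewhere. Let $Y=X+E$, where $E$ is independent of $X$ and has a regular density $f$ on an interval $J$. The pair is *reversible* if there are smooth *recodings* $\varphi$ on $I$ and $\psi$ on $I+J$, with nonvanishing derivatives, such that $\varphi(X)-\psi(Y)$ is regular and independent of $Y$. It is *exceptional* if $\varphi$ and $\psi$ are not both affine.

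**Theorem 1.** *In a reversible pair, $X$ and $Y$ are regular. If both recodings are affine, then $X$ and $E$ are Gaussian. Otherwise, after normalization, the pair has one of the following types.*

| Type | Noise density $f(s)\propto$ | Recodings |
|---|---|---|
| 1. Exponential | $e^{-\theta s}$, $s>0$ | $\psi=\varphi$ |
| 2. Gamma | $s^{\nu}e^{-\theta s}$, $s>0$ | $\psi=\varphi$, $\ 1/\varphi'=a_0+a_1x+a_2x^2$ |
| 3. Log-beta | $\sinh^{\nu}(s/2)\,e^{-\theta s}$, $s>0$ | $\psi=\varphi$, $\ 1/\varphi'=a_0+a_1e^x+a_2e^{-x}$ |
| 4. Logit-beta | $\cosh^{\nu}(s/2)\,e^{-\theta s}$, $s\in\mathbb R$ | $1/\varphi'=a_0+a_1e^x+a_2e^{-x}$, $\ 1/\psi'=a_0-a_1e^y-a_2e^{-y}$ |
| 5. Log-gamma | $\exp(\alpha s-e^s)$, $s\in\mathbb R$ | $\varphi=-\log(e^{-x}-\mu)$, $\ \psi=\log(e^y+\lambda)$, $\ \mu,\lambda\ge0$ |

*In Types 1–3, $I=(a,\infty)$ with $a\geq-\infty$, and $\varphi$ increases from $\varphi(a+)=-\infty$. In Types 4 and 5, $\varphi(I)=\mathbb R$. In Types 1–4, with $\nu=0$ in Type 1, there is a constant $c$ such that*
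$$p(x)\propto|\varphi'(x)|^{1+\nu/2}\,e^{c\varphi(x)-\theta x}. \tag{1}$$
*In Type 5, $\xi=e^{-X}-\mu$ and $\eta=e^Y$ have, for some $\beta>0$, joint density proportional to*
$$\xi^{\beta-1}\eta^{\alpha-1}e^{-(\xi+\mu)(\eta+\lambda)},\qquad \xi,\eta>0. \tag{2}$$
*Conversely, every such specification with integrable densities is reversible.*

Normalization means multiplying $X$ and $Y$ by a common nonzero constant and shifting $Y$, in a way that depends only on the law of $E$. The recodings are given up to a common factor and additive constants. By Lemma 2, applied to two backward models, the law of a pair determines each recoding up to an affine map.

**Remark 1.** In an exceptional pair, an affine recoding occurs only in Type 5. If $\varphi$ is affine, then $\mu=0$, and (2) shows that $e^{-X}$ is gamma. If $\psi$ is affine, then $\lambda=0<\mu$, so $e^Y$ is gamma and $I\ne\mathbb R$.

**Example 1.** With exponential noise, *every* regular cause that is unbounded above gives a reversible pair. Take $\varphi(x)=\psi(x)=\log\int_{a}^x p(u)e^{\theta u}du$.

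We call an edge $j\to i$ *exceptional* if $Pa(i)=\{j\}$ and $(b_{ij}L_j,L_i)$ is an exceptional pair. Such an edge prescribes a recoding of $L_j$ and a recoding of $L_i$. The next lemma is the key step. It shows that the exceptions disappear when a sink has a second parent.

**Lemma 3.** *Let $z$ be a sink of $G$ that has a child in $\tilde G$. Then one of the following holds.*

*(a) The map $h$ is affine at $z$ and at all its neighbors. In $\tilde M$, the vertex $z$ and all its children have Gaussian noise.*

*(b) The vertex $z$ has a single neighbor $j$, $\widetilde{Pa}(j)=\{z\}$, and $j\to z$ is exceptional with recodings $h_j,h_z$.*

**Definition 4 (Reversible path).** A path $v_0\to\dots\to v_k$, $k\geq1$, is *hanging* if $Pa(v_0)=\emptyset$, $Pa(v_l)=\{v_{l-1}\}$ for $l\geq1$, and at most one of its vertices has a neighbor outside the path. A hanging path is *reversible* if:

1. all its edges are exceptional;
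2. the two recodings prescribed at each interior vertex agree up to an affine map;
3. the recoding at the vertex with outside neighbors, if there is one, is affine.

**Theorem 2 (Equivalent models).** *If $M$ and $\tilde M$ have the same copula, then the edges with an endpoint where $h$ is not affine form vertex-disjoint reversible paths of $M$. These paths are reversed in $\tilde G$. Conversely, recoding and reversing any vertex-disjoint reversible paths of $M$ gives a model with the same copula.*

**Example 2.** Reversible paths can have any length and can be attached at any position $r$. From disjoint sets of independent unit-scale gamma variables, form one variable $\Gamma$, partial sums $S_0<\dots<S_{r-1}$, and partial sums $R_k<\dots<R_{r+1}$. Define:

| | $l<r$ | $l=r$ | $l>r$ |
|---|---|---|---|
| $L_{v_l}$ | $\log\frac{\Gamma}{\Gamma+S_l}$ | $\log\Gamma$ | $\log\frac{\Gamma}{R_l}$ |
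| $\tilde L_{v_l}$ | $\log\frac{\Gamma}{S_l}$ | $\log\Gamma$ | $\log\frac{\Gamma}{\Gamma+R_l}$ |

Ratios of successive gamma partial sums are independent of each other and of the total. Hence $L$ has independent increments from left to right, and $\tilde L$ has independent increments from right to left. Each $\tilde L_{v_l}$ is an increasing function of $L_{v_l}$. The two coincide at $v_r$, so any further structure can descend from $v_r$.

We can now state the necessary and sufficient condition.

**Theorem 3 (Identification of Structural Model).** *Under A1–A3, an edge is rank-identifiable if and only if (1) it is value-identifiable and (2) it lies on no reversible path. If there is no reversible path, the copula determines every non-isolated variable up to an affine map.*

**Theorem 4 (Graphical criterion).** *Let $e$ be an edge of a DAG $G$. Some model on $G$ makes $e$ value-identifiable but not rank-identifiable if and only if $e$ lies on a hanging path.*

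Three consequences follow at once.

- An edge on a cycle of the skeleton lies on no hanging path, so it loses nothing.
- An edge into a variable with Gaussian noise is never exceptional, so it loses nothing. This covers the directions that transitivity provides between two such variables. The same holds for uniform or Student noise.
- A hanging path has an end of degree one. So if every variable has at least two neighbors, all scales are identified up to affine maps, for all regular noises.

## An Algorithm for Finding Scale-Dependent Directions

Theorem 3 gives a check that can follow any method for the fixed-scale problem. It is a population-level procedure, and we make no finite-sample claim.

**Algorithm 1**

**Require:** A model $M$ and its set $\mathcal E$ of value-identifiable edges
**Ensure:** The rank-identifiable edges

1. For each vertex with exactly one parent, use Theorem 1 to decide whether its incoming edge is exceptional, and record the recodings.
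2. For each vertex, follow unique parents backward as far as possible.
3. If the resulting path satisfies Definition 4, delete its edges from $\mathcal E$.
4. Return $\mathcal E$.

**Complexity analysis:** A hanging path is determined by its last vertex. The algorithm therefore examines at most $n$ bivariate laws and $n$ paths, and it never enumerates an equivalence class.

## Conclusion

We characterized the causal directions among latent variables that do not depend on the choice of scale. Beyond the known Gaussian ambiguity, the only obstruction is a hanging path of gamma or beta type. Non-regular noise, scales with finitely many levels, and finite-sample estimation are not covered and remain for future work.

## References

Arnold, B. C.; Castillo, E.; and Sarabia, J. M. 1999. *Conditional Specification of Statistical Models*. Springer.

Cai, M.; Gao, P.; and Hara, H. 2024. Learning linear acyclic causal model including Gaussian noise using ancestral relationships. arXiv:2409.00417.

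Chen, Z.; Xie, F.; Qiao, J.; Hao, Z.; Zhang, K.; and Cai, R. 2022. Identification of linear latent variable model with arbitrary distribution. In *AAAI*.

Chickering, D. M. 1995. A transformational characterization of equivalent Bayesian network structures. In *UAI*.

Cui, R.; Groot, P.; Schauer, M.; and Heskes, T. 2018. Learning the causal structure of copula models with latent variables. In *UAI*.

Harris, N.; and Drton, M. 2013. PC algorithm for nonparanormal graphical models. *JMLR*, 14.

Hoyer, P. O.; Hyvärinen, A.; Scheines, R.; Spirtes, P.; Ramsey, J.; Lacerda, G.; and Shimizu, S. 2008. Causal discovery of linear acyclic models with arbitrary distributions. In *UAI*.

Kagan, A. M.; Linnik, Y. V.; and Rao, C. R. 1973. *Characterization Problems in Mathematical Statistics*. Wiley.

Kotlarski, I. 1967. On characterizing the gamma and the normal distribution. *Pacific J. Math.*, 20.

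Koudou, A. E.; and Vallois, P. 2012. Independence properties of the Matsumoto–Yor type. *Bernoulli*, 18.

Lukacs, E. 1955. A characterization of the gamma distribution. *Ann. Math. Statist.*, 26.

Peters, J.; Mooij, J. M.; Janzing, D.; and Schölkopf, B. 2014. Causal discovery with continuous additive noise models. *JMLR*, 15.

Shimizu, S.; Hoyer, P. O.; Hyvärinen, A.; and Kerminen, A. 2006. A linear non-Gaussian acyclic model for causal discovery. *JMLR*, 7.

Spirtes, P.; Glymour, C.; and Scheines, R. 2000. *Causation, Prediction, and Search*. MIT Press.

Verma, T.; and Pearl, J. 1990. Equivalence and synthesis of causal models. In *UAI*.

Zhang, K.; and Hyvärinen, A. 2009. On the identifiability of the post-nonlinear causal model. In *UAI*.

## Supplementary Material

The vector $L$ has a smooth positive density on an open convex set $D$, the linear image of the box of noise intervals. Each subvector $L_S$ has a density that is positive almost everywhere on the projection $D_S$ and zero elsewhere. Since $D$ is the interior of the support, $h(D)=\tilde D$. An almost sure identity between continuous functions of $L$ holds throughout $D$.

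### Proof of Lemma 1

Both marginal laws are equivalent to Lebesgue measure on their intervals. Hence $h_i$ preserves null sets and is locally absolutely continuous. Therefore $p_L(x)=p_{\tilde L}(h(x))\prod_i h_i'(x_i)$ almost everywhere on $D$.

On a small box in $D$, fix typical values of all coordinates except $x_i$. Then $h_i'$ equals, almost everywhere, a smooth positive function of $(x_i,h_i(x_i))$. So $h_i$ is $C^1$ with positive derivative, and by induction it is $C^\infty$. ∎

### Proof of Lemma 2

Let $F,\tilde F$ be the distribution functions of $\varepsilon_i,\tilde\varepsilon_i$. The conditional distribution function of $L_i$ given its parents, evaluated at $L_i$, equals both $F(\varepsilon_i)$ and $\tilde F(\tilde\varepsilon_i)$. With the smooth function $R=\tilde F^{-1}\circ F$, we get on $D$
$$h_i(x_i)-\sum_j\tilde b_{ij}h_j(x_j)=R\Big(x_i-\sum_jb_{ij}x_j\Big).$$
The mixed derivative in $x_i$ and one parent gives $R''=0$. The pure second derivatives then give $h_i''=0$ and $h_j''=0$. ∎

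### Proof of Theorem 1

Put $K=I+J$ and $\Omega=\{(x,y):x\in I,\ y-x\in J\}$. Let $\tilde E=\varphi(X)-\psi(Y)$ have density $g$ on $\tilde J$. Comparing the interiors of supports gives
$$\varphi\big(I\cap(y-J)\big)=\psi(y)+\tilde J\qquad\text{for all }y\in K. \tag{3}$$
Comparing densities gives, almost everywhere on $\Omega$,
$$p(x)f(y-x)=p_Y(y)\,g(\varphi(x)-\psi(y))\,|\varphi'(x)|. \tag{4}$$
Fixing one variable in (4) shows that $p$ and $p_Y$ have smooth positive versions. So $X$ and $Y$ are regular.

**Step 1: affine recodings.** Suppose $\tilde E=c_1X+c_2E+\text{const}$, where necessarily $c_2\neq0$. If $c_1=0$, then $E$ is independent of $X+E$. The characteristic function of $E$ then has modulus one near zero, which is impossible.

So $c_1\ne0$. The Darmois–Skitovich theorem says that a variable entering both of two independent linear forms in independent variables is Gaussian (Kagan, Linnik, and Rao 1973). Hence $X$ and $E$ are Gaussian. From now on, the recodings are not both affine.

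**Step 2: supports.** Negating both recodings if needed, let $\varphi$ increase. Suppose $s_0=\inf J$ is finite. Compare the upper endpoints in (3). For $y\in I+s_0$, they show that $\sup\tilde J$ is finite and that $\varphi(x)-\psi(x+s_0)$ is constant on $I$. If $\sup I$ were finite, they would make $\psi$ constant just above $\sup I+s_0$. Hence $\sup I=\infty$. Symmetrically, a finite $s_1=\sup J$ makes $\varphi(x)-\psi(x+s_1)$ constant and forces $\inf I=-\infty$.

Suppose $J$ has finite length $d$. Then $I=\mathbb R$, and a shift by $d$ adds the same constant to $\varphi$ and $\psi$. By (4), $p(x+d)/p(x)=p_Y(y+d)/p_Y(y)$ on the connected set $\Omega$. So this ratio is constant, which contradicts the integrability of $p$. Two cases remain.

- *Half-line.* After normalization, $J=(0,\infty)$, $I=K=(a,\infty)$, and $\psi=\varphi$ is increasing. The lower endpoints in (3) force $\varphi(a+)=-\infty$.
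- *Line.* Here $J=K=\mathbb R$, and (3) forces $\varphi(I)=\tilde J=\mathbb R$.

Conversely, either description implies (3), with $\tilde J=(-\infty,0)$ or $\mathbb R$.

**Step 3: a differential equation.** Let $A=1/\varphi'$ and $B=1/\psi'$. Under (3), the pair $(\tilde E,Y)$ has density $p(x)f(y-x)|A(x)|$ on the rectangle $\tilde J\times K$. At fixed $\tilde E$ we have $dx/dy=A/B$. Applying $B\,d/dy$ to the log-density shows that independence holds if and only if
$$\frac{(pA)'(x)}{p(x)}+\big(B(y)-A(x)\big)(\log f)'(y-x)\quad\text{depends on $y$ only.} \tag{5}$$

Let $m=(\log f)''$. If $m\equiv0$, integrability excludes $J=\mathbb R$, and we have the noise of Type 1. Otherwise work where $m\neq0$, and put $\rho=m'/m$ and $\Delta=B(y)-A(x)$. The mixed derivative of (5) gives
$$\rho(y-x)\,\Delta+A'(x)+B'(y)=0. \tag{6}$$
Differentiating (6) in $x$, in $y$, and in both gives
$$A''=\rho A'+\rho'\Delta,\qquad B''=-\rho B'-\rho'\Delta,\qquad \rho''\Delta=\rho\rho'\Delta .$$
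Differentiate the first identity in $x$ and the second in $y$, and use the third:
$$A'''(x)=\kappa A'(x),\qquad B'''(y)=\kappa B'(y),\qquad \kappa=(\rho^2-2\rho')(y-x).$$

If $A'(x)\ne0$ for some $x$, then $\kappa$ is constant on $\{m\ne0\}$. If $A$ is constant, then $B$ is not. We are then in the line case with $I=\mathbb R$, and the equation for $B$ gives the same conclusion.

The function $w=|m|^{-1/2}$ satisfies $\rho=-2w'/w$ and $w''=\kappa w/4$. It cannot blow up at a finite point, so $m$ has no zero in $J$. Since $w>0$ on an unbounded interval, $\kappa\ge0$. We rescale so that $\kappa\in\{0,1\}$.

**Step 4: the noises.** In the half-line case, take $x$ with $A'(x)\neq0$. Then (6) gives $\rho(s)\sim-2/s$ as $s\downarrow0$, so $w(0)=0$. Hence $w\propto s$ or $w\propto\sinh(s/2)$, and $A'''=\kappa A'$ gives the recodings of Types 2 and 3.

In the line case, $\kappa=0$ would make $w$ constant, so $A'(x)+B'(y)=0$. Then $B$ is affine and has no zero on $\mathbb R$, so $A$ and $B$ are constant, a contradiction. Hence $\kappa=1$. After a shift or a reflection, $w\propto\cosh(s/2)$ or $w\propto e^{-s/2}$.

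Direct substitution shows that all pairs $(A,B)$ listed for Types 2–4 satisfy (6). For $w\propto\cosh(s/2)$, the listed $B$ is the only solution for a given $A$. Indeed, a difference $B_0$ of two solutions satisfies $B_0'(y)=\tanh((y-x)/2)B_0(y)$ for all $x\in I$, so it vanishes.

**Step 5: the causes in Types 1–4.** For $w=s$, $\sinh(s/2)$ or $\cosh(s/2)$, the function $(\log w)''$ is a nonzero multiple of $w^{-2}$. Hence $f\propto w^\nu e^{-\theta s}$. By (6),
$$\Delta\,(\log f)'=\tfrac\nu2(A'+B')-\theta(B-A).$$
This also holds in Type 1, where $\nu=0$. So (5) says that $(pA)'/p+\nu A'/2+\theta A$ is a constant $c$, which is equivalent to (1). This proves both necessity and sufficiency for these types.

**Step 6: Type 5.** If $w\propto e^{-s/2}$, integrability and a shift give $f\propto\exp(\alpha s-e^s)$. Equation (6) reads $B+B'=A-A'$. Hence $A=a_0+a_1e^x$ and $B=a_0+a_2e^{-y}$.

Since $\varphi(I)=\mathbb R$, either $a_1=0$ or the right end of $I$ is a zero of $A$. So we may take $a_0=1$ and $a_1=-\mu\le0$. Since $B$ has no zero, $a_2=\lambda\geq0$. This gives the listed recodings.

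Condition (5) becomes $(pA)'/p=\text{const}+\lambda e^{-x}-\alpha\mu e^x$. Using $A\,d/dx=-\xi\,d/d\xi$, we find that $\xi$ has density proportional to $\xi^{\beta-1}(\xi+\mu)^{-\alpha}e^{-\lambda\xi}$. Since $(\xi+\mu)\eta=e^E$ is an independent gamma variable, (2) follows. Conversely, under (2), $e^{-\tilde E}=\xi(\eta+\lambda)$ is gamma and independent of $\eta$. ∎

### Proof of Lemma 3

Let $j$ be the last child of $z$ in a topological order of $\tilde G$. Let $C$ be the set of the other neighbors of $z$, so that $Pa(z)=C\cup\{j\}$. No vertex of $C$ descends from $j$ in $\tilde G$. Also $\widetilde{Pa}(j)\subseteq C\cup\{z\}$, since otherwise $\tilde G$ would have a v-structure that $G$ lacks.

Put $X=b_{zj}L_j$, $\varphi(X)=h_j(L_j)$ and $\psi=\tilde b_{jz}h_z$. Put also
$$t=\sum_{l\in C}b_{zl}L_l,\qquad \tilde t=\sum_{l\in C}\tilde b_{jl}h_l(L_l),$$
where absent edges have coefficient zero. Then
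$$L_z-t=X+\varepsilon_z,\qquad\varphi(X)-\psi(L_z)=\tilde\varepsilon_j+\tilde t .$$
Here $\varepsilon_z$ is independent of $(X,L_C)$, and $\tilde\varepsilon_j$ is independent of $(L_z,L_C)$. So, given almost any value of $L_C$, the pair $(X,L_z-t)$ is reversible with recodings $\varphi$ and $\psi(\cdot+t)$.

We will also use the score of $\tilde L_z$. If $g_i$ is the density of $\tilde\varepsilon_i$, then
$$\partial_z\log p_{\tilde L}=\sum_{i\in\{z\}\cup\widetilde{Ch}(z)}k_i\,(\log g_i)'(\tilde\varepsilon_i), \tag{7}$$
where $k_z=1$ and $k_i=-\tilde b_{iz}\ne0$ for the children $i$ of $z$ in $\tilde G$.

**Case 1: $\varepsilon_z$ is Gaussian.** By Theorem 1, $h_z$ is affine on $\mathbb R$, and we may take $\tilde L_z=L_z$. Given all other variables, $L_z$ is Gaussian with constant variance. Its conditional support is $\mathbb R$, so every noise in (7) has support $\mathbb R$.

The left side of (7) is a nonconstant affine function of $\varepsilon_z$. Differentiating again in $L_z$ shows that $\sum_ik_i^2(\log g_i)''(\tilde\varepsilon_i)$ is constant. The noises vary freely over a box, so each term is constant and each of these noises is Gaussian.

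Now (7) says that $\sum_{l\in Pa(z)}b_{zl}L_l$ is an affine function of $\tilde L$. Hence each $h_l$ with $l\in Pa(z)$ is affine. This is (a).

**Case 2: $\varepsilon_z$ is not Gaussian.** The conditional pairs are exceptional. If $C=\emptyset$, we have (b). Suppose $C\ne\emptyset$, so that $t$ ranges over an interval. Normalize $\varepsilon_z$ as in Theorem 1. We exclude each type.

*Types 1–3.* Here $\varphi'(x)=\psi'(x+t)$ throughout the open set of possible values of $(X,L_C)$. Differentiating in a coordinate of $L_C$ gives $\psi''(x+t)=0$. Differentiating in $x$ then gives $\varphi''=0$, contrary to Remark 1.

In Types 4 and 5, $\varphi$ maps the conditional range of $X$ onto $\mathbb R$. Since $\varphi$ is injective, this range is the whole range of $X$. So the parameters of $\varphi$ do not depend on $L_C$.

*Type 4.* We have $1/\psi'(y)=a_0-a_1e^{y-t}-a_2e^{t-y}$ for all $y$ and for more than one $t$. Hence $a_1=a_2=0$, and both recodings are affine, a contradiction.

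*Type 5.* Since $\psi$ is a fixed function, $\lambda_0=\lambda e^t$ does not depend on $L_C$. Put $\zeta=e^{L_z}$ and $\tau=e^{-t}$. For a constant $\gamma\neq0$, and up to additive constants, $\varphi(X)=-\gamma\log\xi$ and $\psi(L_z)=\gamma\log(\zeta+\lambda_0)$. By (2), the density of $(\xi,\zeta)$ given $L_C$ is proportional to
$$\xi^{\beta-1}\zeta^{\alpha-1}\exp\{-(\xi+\mu)(\zeta+\lambda_0)\tau\}, \tag{8}$$
where $\beta$ might depend on $L_C$.

Let $W=(\zeta+\lambda_0)\tau$. Given $L_C$, the variable $\xi W$ is unit-scale gamma with shape $\beta$. Moreover,
$$\log(\xi W)=-(\tilde\varepsilon_j+\tilde t)/\gamma-t+\text{const}.$$
The variance of the logarithm of a gamma variable determines its shape. Since $\tilde\varepsilon_j$ is independent of $L_C$, both $\beta$ and $\tilde t+\gamma t$ are constant. Thus $\xi W$ is a function of $\tilde\varepsilon_j$. Also $\tilde b_{jl}h_l'=-\gamma b_{zl}\neq0$ for each $l\in C$, so $h_l$ is affine and $l$ is adjacent to $j$.

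If $\mu=0$, integrating $\xi$ out of (8) shows that $L_z$ is independent of $L_C$. If $\lambda_0=0$, integrating out $\zeta$ shows that $L_j$ is independent of $L_C$. Both contradict A2. Hence $\mu,\lambda_0>0$.

After an affine change, $\tilde L_z=\log(\zeta+\lambda_0)$. Its conditional range, given any other variables, is the fixed half-line $(\log\lambda_0,\infty)$. A parent in $\tilde G$ would shift this range. Therefore $z$ is a root of $\tilde G$, and $\tilde L_z=\tilde\varepsilon_z$.

Given all other variables, $\zeta$ has density proportional to $\zeta^{\alpha-1}e^{-(\xi+\mu)\tau\zeta}$. So the left side of (7) equals a function of $\tilde\varepsilon_z$ minus $\xi W+\mu W$. It follows that $W$ is a sum of functions of single noises of $\tilde M$.

On the other hand, $\log W=\tilde L_z-t$ is affine in these noises, because each $h_l$ with $l\in C$ is affine. The mixed derivatives of $W$ vanish, so $W$ depends on only one noise. That noise is not $\tilde\varepsilon_z$, because $W$ varies with $L_C$ at fixed $L_z$. Hence $\xi=(\xi W)/W$ is independent of $\tilde\varepsilon_z$. The adjacent variables $L_j$ and $L_z$ are then independent, contrary to A2. ∎

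### Proof of Theorem 2

Say that a variable has a *Gaussian factor* if its law is a convolution with a nondegenerate Gaussian law. The logarithm of a gamma variable has none. Indeed, by Stirling's formula its characteristic function decays only exponentially.

**Step 1: three kinds of edges.** We show by induction on $n$ that every edge $j\to i$ of $G$ is of one of the following kinds.

- **(K)** It is kept in $\tilde G$, and $h_i,h_j$ are affine.
- **(G)** It is reversed, $h_i,h_j$ are affine, and both $L_i$ and $L_j$ have Gaussian factors.
- **(E)** It is reversed, it is exceptional with recodings $h_j,h_i$, and $\widetilde{Pa}(j)=\{i\}$.

Take a sink $z$ of $G$. We classify the edges at $z$ and show that deleting $\tilde L_z$ leaves a model on $\tilde G-z$. Faithfulness will be automatic, since $\tilde G-z$ is Markov equivalent to $G-z$.

If $z$ is a sink of $\tilde G$, its edges are of kind (K) by Lemma 2, and we delete it.

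In case (a) of Lemma 3, the edges at $z$ are of kind (K) or (G). We use covered edge reversals, as in Chickering (1995). Let $c$ be the first child of $z$ in a topological order of $\tilde G$. Equality of v-structures forces every other parent of $c$ to be adjacent to $z$, and every parent of $z$ to be adjacent to $c$. Hence $\widetilde{Pa}(c)=\widetilde{Pa}(z)\cup\{z\}$.

Replace the two Gaussian noises by $\tilde b_{cz}\tilde\varepsilon_z+\tilde\varepsilon_c$ and the residual of $\tilde\varepsilon_z$ regressed on it. This gives a model for $\tilde L$ on the Markov equivalent graph with $z\to c$ reversed. Both new noises are Gaussian. Repeat until $z$ is a sink, and delete it.

In case (b), the single edge at $z$ is of kind (E). Deleting $z$ makes its neighbor a root of $\tilde G-z$, whose law is regular by Theorem 1.

Now apply the induction hypothesis. It remains to check that $\tilde G$ has no edge $z\to j$ when $j\to i$ is of kind (E) in the smaller models. In case (a), such an edge would make $i$ adjacent to $z$, so both $h_i$ and $h_j$ would be affine. In case (b), it would make $z$ the only parent of $j$ in $\tilde G$. Both are impossible, and the induction is complete.

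**Step 2: the paths.** The edges of kind (E) are exactly those with a non-affine endpoint. Each vertex has at most one incoming and one outgoing edge of this kind. So they form vertex-disjoint directed paths. Let $v_0\to\dots\to v_k$ be a maximal one. Then $Pa(v_l)=\{v_{l-1}\}$ for $l\geq 1$.

Suppose $v_l$ meets an edge outside the path. Then $h_{v_l}$ is affine. By Remark 1, $L_{v_l}$ is an affine image of the logarithm of a gamma variable, so it has no Gaussian factor. That edge is therefore of kind (K). Since $\widetilde{Pa}(v_0)=\{v_1\}$, no kept edge enters $v_0$, and $v_0$ is a root of $G$.

Finally, suppose $h$ is affine at both $v_l$ and $v_{l'}$, with $l<l'$. Then $L_{v_l}$ has support $\mathbb R$, and hence so does $L_{v_{l'-1}}$. This contradicts Remark 1 for the edge entering $v_{l'}$. So the path is hanging, and $h$ shows that it is reversible.

**Step 3: the converse.** Recode the vertices of each given path by increasing versions of the prescribed recodings. The variables of a path form a Markov chain, and therefore also a Markov chain in reverse. Each backward noise is independent of the next variable on the path, and hence of all later ones. So the backward noises and the new root are mutually independent. They are regular by Definition 3 and Theorem 1.

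These variables are functions of the path's original noises, so they are independent of all other noises. The equations off the paths stay linear, since they involve only path vertices with affine recoding. The new graph is acyclic and has the same skeleton and v-structures, so A2 holds. ∎

### Proof of Theorem 3

Condition (1) is clearly necessary, and (2) is necessary by the converse part of Theorem 2.

Suppose $e$ lies on no reversible path but is reversed in some $\tilde M$ with the same copula. By Theorem 2, $h$ is affine at both ends of $e$. Apply Theorem 2 with the two models exchanged. The edges with a non-affine endpoint form vertex-disjoint reversible paths of $\tilde M$. Reverse these paths, using the recodings $h_i^{-1}$.

In the resulting model, $e$ is still reversed, and each non-isolated variable is an affine function of the corresponding $L_i$. Undo these affine maps and restore the isolated variables. We obtain a model with the law of $L$, so $e$ is not value-identifiable.

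The last assertion is immediate from Theorem 2. ∎

### Proof of Theorem 4

Necessity follows from Theorem 3. For sufficiency, let $e$ lie on a hanging path $v_0\to\dots\to v_k$. Choose $r$ so that no vertex other than $v_r$ has outside neighbors.

Every DAG carries a faithful linear Gaussian model (Spirtes, Glymour, and Scheines 2000). Take a centered one on $G$, scaled so that the path coefficients equal one. Its path variances satisfy $\sigma_0^2<\dots<\sigma_k^2$. In Example 2, give $\Gamma$, $\Gamma+S_l$ and $R_l$ the respective shapes
$$\frac N{\sigma_r^2},\qquad\frac N{\sigma_r^2-\sigma_l^2},\qquad\frac N{\sigma_l^2-\sigma_r^2}.$$
Center the resulting path noises, multiply them by $\sqrt N$, and substitute them for the Gaussian path noises. By Stirling's formula and Scheffé's lemma, they converge in total variation to those Gaussian noises as $N\to\infty$. Hence the joint laws converge in total variation too.

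For large $N$ the model is faithful. Otherwise, for one d-connected triple $(a,b\mid S)$, the density identity $p_{abS}\,p_S=p_{aS}\,p_{bS}$ would hold for arbitrarily large $N$. Along a subsequence these densities converge almost everywhere. The identity would then hold in the Gaussian limit, a contradiction.

The path is reversible by Example 2, so $e$ is not rank-identifiable.

Up to affine maps, each path variable is either a convolution factor of $\log\Gamma$ or a difference of the logarithms of two independent gamma variables. So it has no Gaussian factor. A model with the same law has $h$ equal to the identity. By Step 1 in the proof of Theorem 2, it can reverse only edges of kind (G). Hence $e$ is value-identifiable. ∎
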